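\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Diff}{\mathrm{Diff}^+(\R^n)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Exact representation of diffeomorphisms\\ by three structured dynamical blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks built from flows of structured vector fields are easier to analyse than generic ones, but the structure might limit what they can express. Celledoni, Murari, Owren, Sch\"onlieb and Sherry showed that alternating gradient and sphere-preserving flows approximate whatever arbitrary flows approximate. Their construction uses more and more flows as the tolerance decreases. We show that three flows suffice, and that they make no error. On any compact set, every smooth orientation-preserving diffeomorphism of $\R^n$, $n\geq2$, equals a translation, followed by one sphere-preserving flow, followed by one gradient flow. Two alternating flows do not suffice for exact representation. We also give an exact version for expansive, contractive and sphere-preserving flows, in which the first two types are affine and, for $n\geq4$, the number of flows is bounded by an absolute constant.
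\end{abstract}

\section{Introduction}
A residual network can be read as a time discretisation of an ordinary differential equation \cite{E,chen}. If the equation is piecewise autonomous, the network is a composition of dynamical blocks, each of which follows the flow $\Phi^t_X$ of a single vector field $X$. Restricting these vector fields gives the network structure. It also raises two questions: which maps can still be obtained, and how many blocks are needed?

Celledoni, Murari, Owren, Sch\"onlieb and Sherry \cite{CMOSS} answered the first question for gradient vector fields $\nabla U$ and sphere-preserving vector fields, i.e.\ those with $z^TX(z)=0$ for all $z$. Let $\Omega\subset\R^n$ be compact, and suppose that $F:\Omega\to\R^n$ admits, for every $\varepsilon>0$, finitely many $\mathcal C^1$ vector fields $f_i$ with
\begin{equation}\label{eq:hyp}
\|F-\Phi^{h_m}_{f_m}\circ\dots\circ\Phi^{h_1}_{f_1}\|<\varepsilon .
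\end{equation}
Their main approximation theorem \cite[Theorem 2.2]{CMOSS} states that one can then also achieve
\begin{equation}\label{eq:old}
\|F-\Phi^{h_k}_{\nabla U^k}\circ\Phi^{h_k}_{X^k}\circ\dots\circ\Phi^{h_1}_{\nabla U^1}\circ\Phi^{h_1}_{X^1}\|<\varepsilon
\end{equation}
with sphere-preserving $X^i$. A corollary \cite[Corollary 2.3]{CMOSS} replaces the gradient flows by expansive and contractive ones. The proof writes each $f_i$ as a gradient plus a sphere-preserving field, by the Presnov decomposition \cite{presnov}, and applies Lie--Trotter splitting. The resulting $k$ depends on $F$ and grows without bound as $\varepsilon\to0$.

Several other works bear on these questions. Lie brackets of gradient fields approximate all vector fields on $\R^n$ \cite{BP}, and gradient flows generate a dense subgroup of the identity component of the diffeomorphism group of a compact manifold \cite{KMP}; see also \cite{AG1}. These density results do not bound the number of flows. Exact factorisations are known for bracket-generating families that are closed under multiplication by functions \cite{AC}, which gradient fields are not. Abdelgalil and Georgiou \cite{AG2} factor every diffeomorphism of a closed manifold that is isotopic to the identity into optimal transport maps. They bound the number of factors near the identity, in terms of the dimension. For unconstrained autonomous flows, Rouhvarzi and Kratsios \cite{RK} obtain a bound depending on the dimension for compactly supported diffeomorphisms of the open cube in the identity component. A single autonomous flow is not a uniform universal approximator \cite{RK,LLZ}.

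The factorisations just mentioned are global. We work instead in the setting of \cite{CMOSS}, where the target is prescribed on a compact subset of $\R^n$, and obtain three results.
\begin{enumerate}
\item Every smooth orientation-preserving diffeomorphism satisfies $F(x)=\Phi^1_{\nabla U}\circ\Phi^1_X(x+c)$ on $\Omega$, with $X$ sphere-preserving (Theorem~\ref{thm:main}). A translation is a gradient flow, so this is \eqref{eq:old} with $k=2$, $X^1=0$ and no error. Consequently $k=2$ suffices under hypothesis \eqref{eq:hyp}, whatever $F$, $n$ and $\varepsilon$ are (Corollary~\ref{co:approx}).
\item Exact representation with $k=1$ fails in every dimension $n\geq2$. For $n\geq5$ it fails for any two smooth flows of the two types (Proposition~\ref{pr:sharp}).
\item Exact representation also holds for expansive, contractive and sphere-preserving flows, with the first two affine. For $n\geq4$ the number of flows has an absolute bound (Theorem~\ref{thm:affine}).
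\end{enumerate}

The paper has four sections. Section~\ref{se:approx} proves the first two results and Section~\ref{se:affine} the third, with one technical proof deferred to Appendix~\ref{se:slides}. Section~\ref{se:conclusion} collects the questions that we leave open. We start with the example that guides the construction.

\subsection{The case of linear maps}
For a linear vector field, the Presnov decomposition splits a matrix into its symmetric and skew-symmetric parts. A splitting method built on it is in general exact only in the limit of infinitely many steps. Yet the polar decomposition writes every matrix $M$ of positive determinant as $e^Pe^A$, with $P$ symmetric and $A$ skew-symmetric. This is one sphere-preserving flow followed by one gradient flow. The gradient flow is determined by the scalar condition $|e^{-P}z|=|M^{-1}z|$, and what remains preserves spheres.

We follow the same plan for nonlinear maps. The scalar condition now seems to depend on the potential in a complicated way, through its flow. The main observation is that it can be met by solving a \emph{linear} first-order equation.

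\section{Exact representation and universal approximation}\label{se:approx}
Throughout the paper $n\geq2$, and smooth means $\mathcal C^\infty$. We write $|\cdot|$ for the Euclidean norm, $B(c,b)$ for the closed ball of centre $c$ and radius $b$, and $\Diff$ for the group of smooth orientation-preserving diffeomorphisms of $\R^n$. The $i$-th component of a map $H$ is $H_i$. Time steps can be absorbed in the vector fields, so a gradient or sphere-preserving \emph{flow} means a time-one map. We use the disc theorem and the isotopy extension theorem in the following form.

\begin{proposition}[{\cite{palais}, \cite[Chapter 8, Theorems 3.1 and 1.3]{hirsch}}]\label{pr:tools}
Let $N$ be a connected oriented manifold without boundary, of dimension $m\geq1$.
\begin{enumerate}
\item[(a)] If two smooth embeddings $j,k$ of a closed $m$-dimensional ball in $N$ induce the same orientation, then $k=g\circ j$ for a diffeomorphism $g$ of $N$ that is joined to the identity by a compactly supported smooth isotopy.
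\item[(b)] If $j_r$, $r\in[r_-,r_+]$, is a smooth family of embeddings in $N$ of a compact manifold, possibly with boundary, then $j_r=g_r\circ j_{r_-}$ for a smooth family $g_r$ of diffeomorphisms of $N$.
\end{enumerate}
\end{proposition}

In particular, every element of $\Diff$ agrees on any given ball with one that is the identity outside a compact set.

\subsection{Representation based on three flows}

\begin{theorem}\label{thm:main}
Let $F\in\Diff$ and let $\Omega\subset\R^n$ be compact. There are a vector $c\in\R^n$, a function $U\in\mathcal C^\infty_c(\R^n)$ and a smooth sphere-preserving vector field $X$, compactly supported in $\R^n\setminus\{0\}$, such that
\begin{equation}\label{eq:main}
F(x)=\Phi^1_{\nabla U}\circ\Phi^1_X(x+c)\qquad\text{for all }x\in\Omega .
\end{equation}
\end{theorem}

The translation is the flow of the gradient of $x\mapsto c^Tx$. Every composition of smooth complete flows belongs to $\Diff$, so on $\Omega$ these three blocks produce exactly the same maps as any number of unconstrained smooth blocks.

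The proof rests on two lemmas. The first says that a norm-preserving map is a single autonomous flow, provided that it moves its domain off itself. We obtain the flow by conjugating a rotation. The same device is used for finite sets of points in \cite{LLZ}; here it is applied to a family of discs.

\begin{lemma}\label{le:sphere}
Let $|c|\geq10b>0$, and let $h:B(c,2b)\to\R^n$ be a smooth orientation-preserving embedding with $|h(x)|=|x|$ for all $x$, whose image is disjoint from $B(c,2b)$. Then $h=\Phi^1_X$ on $B(c,b)$ for a smooth sphere-preserving $X$ with compact support in $\R^n\setminus\{0\}$.
\end{lemma}

\begin{proof}
Let $D=\{u\perp c:|u|\leq b\}$ and $r_\pm=|c|\pm\frac{11}{10}b$. For $r\in[r_-,r_+]$ define $j_r:D\to S^{n-1}$ by
\[
r\,j_r(u)=u+\sqrt{r^2-|u|^2}\;\frac{c}{|c|}.
\]
Since $0\leq r-\sqrt{r^2-|u|^2}\leq b^2/r\leq b/8$, these points lie in the interior of $B(c,2b)$. Every point of $B(c,b)$ has this form with $|r-|c||\leq b$. Put $k_r(u)=h(rj_r(u))/r$. Then $j_r$ and $k_r$ are embeddings of $D$ in $S^{n-1}$ with disjoint images. They induce the same orientation, because $h$ preserves both the orientation of $\R^n$ and the function $|x|$.

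Choose a skew-symmetric $A$ with $e^Ac=-c$, and write $j=j_{r_-}$. The complement $N$ of the closed cap $j(D)$ in $S^{n-1}$ is connected, also when $n=2$, and it contains $e^Aj(D)$ and $k_{r_-}(D)$. By Proposition~\ref{pr:tools}(a), a compactly supported diffeomorphism of $N$ takes $e^A\circ j$ to $k_{r_-}$. We extend it by the identity to $S^{n-1}$. We then compose it with the family that Proposition~\ref{pr:tools}(b) provides for the embeddings $j_r\sqcup k_r$ of $D\sqcup D$. This gives a smooth family of diffeomorphisms $g_r$ of $S^{n-1}$ with
\[
g_r\circ j=j_r,\qquad g_r\circ e^A\circ j=k_r .
\]
Let $Y_r$ be the push-forward under $g_r$ of the vector field $\omega\mapsto A\omega$ on $S^{n-1}$. Its time-one map is $g_r\circ e^A\circ g_r^{-1}$, which takes $j_r(u)$ to $k_r(u)$. Finally, take $\eta\in\mathcal C_c^\infty((r_-,r_+))$ with $\eta(r)=1$ for $|r-|c||\leq b$. The vector field $X(r\omega)=r\eta(r)Y_r(\omega)$, extended by zero, has the required properties.
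\end{proof}

The second lemma prescribes the norm of the output of a gradient flow, and also controls where that output lies.

\begin{lemma}\label{le:gradient}
Let $H\in\Diff$ and let $K\subset\R^n$ be compact. For every sufficiently large $L$ there is $\tilde V\in\mathcal C^\infty_c(\R^n)$ such that $G=\Phi^1_{\nabla\tilde V}$ satisfies
\[
|G(z)|=|H(z)+3Le_1|\quad\text{and}\quad|G(z)-3Le_n|\leq L\qquad\text{for all }z\in K .
\]
\end{lemma}

\begin{proof}
We construct a function $\rho$ without critical points that equals $|H+3Le_1|-3L$ on $K$ and $|z|$ near $3Le_n$. We then solve $\nabla\rho\cdot\nabla V=1$, so that the flow of $\nabla V$ increases $\rho$ at unit rate. We write $z=(z',z_n)\in\R^{n-1}\times\R$.

\emph{Step 1: the function $\rho$.}
Fix a smooth non-decreasing $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and set
\[
\rho_L(z)=z_n+\chi(z_n/L)\,(|z|-z_n),\qquad\text{so that}\quad\rho_L(z)=L\rho_1(z/L).
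\]
This function is smooth. Its gradient has the form $\chi z/|z|+\lambda e_n$ with $\lambda\geq1-\chi$, and $z_n>0$ wherever $\chi\neq0$. Hence
\begin{equation}\label{eq:background}
\partial_n\rho_L>0,\qquad|\nabla\rho_L|^2\geq\chi^2+(1-\chi)^2\geq\tfrac12 .
\end{equation}
Compose $H$ with a rotation that takes $e_1$ to $e_n$ and apply Proposition~\ref{pr:tools}(a). This gives $E\in\Diff$, equal to the identity outside a compact set, with $E_n=H_1$ on $K$. Take $\theta\in\mathcal C_c^\infty(\R^n)$ equal to $1$ on $K$. Choose $R$ so that the supports of $\theta$ and of $E-\mathrm{id}$ lie in the interior of the cylinder
\[
Z=\{|z'|\leq R,\ |z_n|\leq R\}.
\]
None of $E$, $\theta$, $R$ depends on $L$. For large $L>R$ define
\[
\rho=\rho_L+(E_n-z_n)+\theta\,\bigl(|H+3Le_1|-3L-H_1\bigr).
\]
Then $\rho=|H+3Le_1|-3L$ on $K$, while $\rho=\rho_L$ outside $Z$ and near $\partial Z$.

On $Z$ we have $\rho\to E_n$ in $\mathcal C^1$ as $L\to\infty$, and $E_n$ has no critical points. Together with \eqref{eq:background}, this shows that $|\nabla\rho|$ is bounded away from zero on $\R^n$ when $L$ is large. In particular $\rho|_Z$ attains its extrema only on $\partial Z$, where $\rho=z_n$. Therefore
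\begin{equation}\label{eq:inside}
-R<\rho<R\quad\text{in the interior of }Z,\qquad\text{and}\qquad\{\rho=L\}=\{z_n=L\}.
\end{equation}

\emph{Step 2: the potential.}
The vector field $W=\nabla\rho/|\nabla\rho|^2$ is bounded, hence complete, and $\rho(\Phi^s_W(z))=\rho(z)+s$. Define the smooth function
\[
V(z)=L+\int_L^{\rho(z)}\bigl|\nabla\rho\bigl(\Phi_W^{s-\rho(z)}(z)\bigr)\bigr|^{-2}\,\mathrm ds .
\]
Differentiation along $W$ gives $W\cdot\nabla V=|\nabla\rho|^{-2}$, that is,
\begin{equation}\label{eq:transport}
\nabla\rho\cdot\nabla V=1\quad\text{on }\R^n .
\end{equation}
Let $V_L$ be given by the same formulas with $\rho_L$ in place of $\rho$. By scaling, $V_L(z)=LV_1(z/L)$. We need three facts.
\begin{enumerate}
\item[(i)] On $\{|z'|\geq R,\ z_n\leq L\}$ we have $W=e_n$, hence $V=z_n$ and $\nabla V=e_n$.
\item[(ii)] On $\{z_n\geq R\}$ we have $V=V_L$, hence $\nabla V=\nabla V_L$. Indeed, $\rho=\rho_L$ there, and by \eqref{eq:background} the orbit of $W$ from such a point to $\{z_n=L\}$ stays in this half-space.
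\item[(iii)] $\Phi^3_{\nabla V_1}(0)=3e_n$. Indeed, $\rho_1$ is invariant under $z'\mapsto-z'$, and therefore so is $V_1$. On the axis $z'=0$ both gradients are thus multiples of $e_n$. There $\rho_1=z_n$ and $\nabla\rho_1\cdot\nabla V_1=1$, so $\nabla V_1=e_n$.
\end{enumerate}

\emph{Step 3: the orbits of $\nabla V$.}
Let $z(t)$ be the orbit of $\nabla V$ starting at $z\in K$. By \eqref{eq:transport}, $\rho(z(t))=\rho(z)+t$ as long as the orbit exists. By \eqref{eq:inside}, it first meets $\partial Z$ at a time $t_0\leq2R$. The point $z(t_0)$ is not on the lateral boundary, which by (i) lies on vertical orbits that never enter the interior of $Z$. It is not on the bottom, where $\rho=-R$. So it is on the top.

Along the forward orbit of $\nabla V_L$ from $z(t_0)$ we have $\rho_L\geq R$, which means $z_n\geq R$. By (ii) and scaling,
\[
z(3L)=L\,\Phi_{\nabla V_1}^{\,3-t_0/L}\bigl(z(t_0)/L\bigr)
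\]
whenever the right-hand side is defined. As $L\to\infty$, the pair $(3-t_0/L,\,z(t_0)/L)$ tends to $(3,0)$ uniformly in $z\in K$. The flow of the fixed vector field $\nabla V_1$ is continuous on an open domain, which contains $(3,0)$ by (iii). Hence, for large $L$, every orbit starting in $K$ exists on $[0,3L]$ and satisfies $|z(3L)-3Le_n|\leq L$. In particular $z_n(3L)\geq2L$, where $\rho$ is the Euclidean norm. Thus
\[
|z(3L)|=\rho(z(3L))=\rho(z)+3L=|H(z)+3Le_1| .
\]
These orbit segments fill a compact set. We take for $\tilde V$ the product of $3LV$ with a cut-off function equal to $1$ near that set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $b>0$ with $\Omega\subset B(0,b)$. Apply Lemma~\ref{le:gradient} to $H=F^{-1}$ and $K=F(B(0,2b))$ with $L\geq4b$, and put $c=3Le_1$. Define $h$ on $B(c,2b)$ by $h(x+c)=G(F(x))$. It is an orientation-preserving embedding, and $|h(x+c)|=|x+c|$. Its image lies in $B(3Le_n,L)$, which is disjoint from $B(c,2b)$. By Lemma~\ref{le:sphere}, $G(F(x))=\Phi^1_X(x+c)$ for $|x|\leq b$. This is \eqref{eq:main} with $U=-\tilde V$.
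\end{proof}

We now return to hypothesis \eqref{eq:hyp}. Each $f_i$ is understood to be $\mathcal C^1$ on an open set containing the trajectories that occur in the composition.

\begin{corollary}\label{co:approx}
Let $\|\cdot\|$ be a norm on maps $\Omega\to\R^n$ such that $\|g|_\Omega\|\leq C\|g\|_{\mathcal C^1(B)}$ for some ball $B\supset\Omega$, some constant $C$ and all $g\in\mathcal C^1(\R^n,\R^n)$. If $F$ satisfies \eqref{eq:hyp} for every $\varepsilon>0$, then for every $\varepsilon>0$ there are $c$, $U$ and $X$ as in Theorem~\ref{thm:main} with
\[
\|F-\Phi^1_{\nabla U}\circ\Phi^1_X(\,\cdot+c)\|<\varepsilon .
\]
If the vector fields in \eqref{eq:hyp} are smooth, the same holds for an arbitrary norm.
\end{corollary}

The condition on the norm covers the $L^p$ and supremum norms discussed in \cite{CMOSS}, as well as the $W^{1,p}$ and $\mathcal C^1$ norms. For $L^p$ with $p<\infty$, hypothesis \eqref{eq:hyp} holds for all continuous $F$ \cite{LLS}.

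\begin{proof}
Cutting off the $f_i$ away from the relevant trajectories makes them compactly supported and does not change the composition on $\Omega$. If they are not smooth, we mollify them. The mollified fields converge in $\mathcal C^1$. So do their flows, by Gronwall's inequality applied to the differential equation and to its variational equation. The strict inequality \eqref{eq:hyp} therefore holds for a composition that belongs to $\Diff$, and Theorem~\ref{thm:main} represents this composition exactly on $\Omega$.
\end{proof}

For neural networks, the corollary means that one bias and two autonomous blocks are enough. Indeed, $X(z)=\Lambda(z)z$ for the smooth skew-symmetric matrix $\Lambda=(Xz^T-zX^T)/|z|^2$. As in \cite{CMOSS}, shallow networks approximate $\Lambda$ uniformly and $U$ in $\mathcal C^1$ on compact sets \cite{pinkus}, and the corresponding flows then converge uniformly on $\Omega$. After discretisation, all layers within a block share their weights. We make no claim about the widths or the number of time steps.

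\subsection{Optimality of the number of flows}
The translation in \eqref{eq:main} has no counterpart in the polar decomposition, but it cannot be removed. Nor can gradient flows alone give an exact representation with a number of blocks independent of $n$.

\begin{proposition}\label{pr:sharp}
There is $F\in\Diff$ with the following properties.
\begin{enumerate}
\item[(a)] On no neighbourhood of the origin is $F$ the composition, in either order, of a gradient flow and a sphere-preserving flow, even if the vector fields are only $\mathcal C^1$.
\item[(b)] On $B(0,2)$, $F$ is neither a composition of sphere-preserving flows nor a composition of fewer than $n/2$ smooth gradient flows.
\end{enumerate}
Hence $k=2$ is the least value for which \eqref{eq:old} can be made exact for all $F\in\Diff$ and all $\Omega$. For $n\geq5$, three smooth flows are necessary however their types are chosen.
\end{proposition}

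The proof combines a rigidity property of gradient flows with two classical arguments: isolated periodic points obstruct embedding in a flow (see e.g.\ \cite{RK,LLZ}), and Taylor coefficients can be counted.

\begin{proof}
Let $\Delta=\diag(1,2,\dots,n)$ and $O=\diag(-1,-1,1,\dots,1)$, and put
\[
Y(x)=|x|^2\Delta x-(x^T\Delta x)\,x,\qquad F^0=O\circ\Phi^1_Y .
\]
The field $Y$ is sphere-preserving and its flow commutes with $O$. The derivative of $x^T\Delta x$ along $Y$ is $2(|x|^2|\Delta x|^2-(x^T\Delta x)^2)$, which is positive off the coordinate axes. So the fixed points of $F^0\circ F^0=\Phi^2_Y$ on the sphere of radius $r>0$ are exactly the $2n$ points $\pm re_i$. If $F^0$ were the time-one map of a flow on this sphere, that flow would preserve this finite set, and hence fix each of its points. But $F^0(re_1)=-re_1$. Thus $F^0$ is not a sphere-preserving flow near the origin.

\emph{Part (a), for any $F$ equal to $F^0$ near the origin.}
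Suppose that $F^0=G\circ S$ or $F^0=S\circ G$ near the origin, where $S$ is a sphere-preserving flow and $G=\Phi^1_{\nabla U}$ with $U\in\mathcal C^2$. In both cases $|G(x)|=|x|$ for small $x$. We claim that $U$ is then constant near the origin. This gives $F^0=S$ there, a contradiction.

Since $G(0)=0$ and $U$ increases strictly along non-constant orbits, $\nabla U(0)=0$. The matrix $DG(0)=\exp(\nabla^2U(0))$ is orthogonal and symmetric positive definite, so $\nabla^2U(0)=0$. Along an orbit, the velocity $v=\nabla U$ satisfies $\dot v=\nabla^2U\,v$. Hence, as $x\to0$,
\[
G(x)-x=\nabla U(x)+o(|\nabla U(x)|),\qquad G(x)+x=2x+o(|x|).
\]
These two vectors are orthogonal, so $|x^T\nabla U(x)|\leq\frac12|x||\nabla U(x)|$ on some ball $B(0,\delta)$. At a maximum point of $U$ on the sphere of radius $r\in(0,\delta]$ the gradient is radial, and therefore it vanishes. Taylor's formula along the ray through that point shows that $M(r)=\max_{|x|=r}U(x)$ satisfies
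\[
M(r')\geq M(r)-C|r-r'|^2\qquad\text{for all }r,r'\in(0,\delta].
\]
By symmetry in $r$ and $r'$, the function $M$ has zero derivative, so $M\equiv U(0)$. The same argument applies to the minimum, which proves the claim.

\emph{Part (b).}
Let $N_s=\binom{n+s}{n}$. The $s$-jet of a map at a point, i.e.\ the list of its derivatives of order at most $s$, is an element of $\R^{nN_s}$. Let $G=\Phi^1_{\nabla U}$ with $U$ smooth, and let $x\in\R^n$.

If $\nabla U(x)=0$, the variational equations express the $s$-jet of $G$ at $x$ as a smooth function of $x$ and of the $(s+1)$-jet of $U$ at $x$. If $\partial_iU(x)\neq0$, consider, for $u\perp e_i$,
\[
\Psi_0(u,t)=\Phi^t_{\nabla U}(x+u),\qquad\Psi_1(u,t)=\Phi^t_{\nabla U}(G(x+u)).
\]
Then $\Psi_0$ is a local diffeomorphism at $(0,0)$, and $G=\Psi_1\circ\Psi_0^{-1}$ near $x$. Both maps solve $\partial_t\Psi=\nabla U(\Psi)$. Hence the $s$-jet of $G$ at $x$ is a smooth function of $x$, the $(s+1)$-jets of $U$ at $x$ and at $G(x)$, and the $s$-jet at $0$ of $u\mapsto G(x+u)$.

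So the $s$-jets of all smooth gradient flows, at all points, are covered by finitely many smooth images of open subsets of $\R^p$, where
\[
p=n+2N_{s+1}+n\binom{n-1+s}{n-1}=(2+o(1))N_s\qquad(s\to\infty).
\]
By the chain rule, the same holds for compositions of at most $m$ gradient flows, with $mp$ in place of $p$. Let $m$ be the largest integer below $n/2$. For large $s$ we have $mp<nN_s$, so these jets form a null set.

Take $F=F^0+\theta q$, where $\theta\in\mathcal C^\infty_c(\R^n\setminus\{0\})$ equals $1$ near $e_1$ and $q$ is a polynomial map of degree at most $s$. For small $q$ we have $F\in\Diff$. For almost every $q$, the $s$-jet of $F$ at $e_1$ avoids the null set and $|F(e_1)|\neq1$. Such an $F$ satisfies (a) and (b).
\end{proof}

\section{Expansive, contractive and sphere-preserving blocks}\label{se:affine}
The potential in Theorem~\ref{thm:main} need not be convex or concave, so that theorem does not give an exact form of \cite[Corollary 2.3]{CMOSS}. We now show that, at the price of more blocks, translations are the only gradient flows needed. Write $T_c(x)=x+c$.

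\begin{theorem}\label{thm:affine}
Let $F\in\Diff$ and let $\Omega\subset\R^n$ be compact. There are vectors $c_1,\dots,c_k$ and smooth sphere-preserving vector fields $X^1,\dots,X^k$ such that
\[
F=T_{c_k}\circ\Phi^1_{X^k}\circ\dots\circ T_{c_1}\circ\Phi^1_{X^1}\quad\text{on }\Omega .
\]
If $n\geq4$, one can take $k\leq11125$.
\end{theorem}

We have not tried to optimise the constant. The link with \cite[Corollary 2.3]{CMOSS} is the identity
\[
T_c=\Phi^{\log2}_{X_C}\circ\Phi^{\log2}_{X_E},\qquad X_E(x)=x,\quad X_C(x)=2c-x,
\]
where $X_E$ is an expansive gradient field and $X_C$ is a contractive one. Thus $F$ equals, on $\Omega$, a composition of $k$ triples, each made of a sphere-preserving, an expansive and a contractive flow. The proof of Corollary~\ref{co:approx} then gives approximation under \eqref{eq:hyp}, with the same bound on $k$ when $n\geq4$.

It is easier to work with parallel hyperplanes than with concentric spheres. We call $H\in\Diff$ a \emph{slide} if $\ell\circ H=\ell$ for some non-zero linear function $\ell$. The inverse of a slide is a slide. The next lemma passes from hyperplanes to spheres.

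\begin{lemma}\label{le:convert}
Let $H\in\Diff$ satisfy $\ell\circ H=\ell$ on $B(0,4b)$ for a non-zero linear function $\ell$. Then $H$ agrees on $B(0,b)$ with a composition of translations and six smooth sphere-preserving flows.
\end{lemma}

\begin{proof}
Consider first orientation-preserving embeddings $h_L$ of a fixed ball $B(0,2s)$ that are bounded uniformly in $L$ and satisfy $|h_L(x)+c_L|=|x+c_L|$, where $|c_L|=L$. Choose a skew-symmetric $A$ with $e^Ac_L=-c_L$. For large $L$, Lemma~\ref{le:sphere} applies to $w\mapsto e^A(h_L(w-c_L)+c_L)$ on $B(c_L,2s)$. Hence
\begin{equation}\label{eq:two}
h_L=T_{-c_L}\circ e^{-A}\circ\Phi^1_X\circ T_{c_L}\quad\text{on }B(0,s),
\end{equation}
which involves two sphere-preserving flows.

Conjugation by a rotation preserves the classes of translations and of sphere-preserving flows, so we may assume $\ell(x)=x_n$. Put $\sigma_i(x)=|x+Le_i|-L$ and
\[
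p=(\sigma_1,x_2,\dots,x_{n-1},x_n),\qquad q=(\sigma_1,x_2,\dots,x_{n-1},\sigma_n).
\]
As $L\to\infty$, both maps tend to the identity in $\mathcal C^1$ on every ball. So, on any given ball and for large $L$, the maps $\beta=q^{-1}\circ p$ and $\beta^{-1}=p^{-1}\circ q$ are well-defined orientation-preserving embeddings, and they also tend to the identity. They satisfy $\sigma_1\circ\beta=\sigma_1$ and $\sigma_n\circ\beta=x_n$. Now write
\[
H=\beta^{-1}\circ(\beta\circ H\circ\beta^{-1})\circ\beta .
\]
The outer factors preserve $\sigma_1$, so \eqref{eq:two} applies to them on any given ball. For large $L$ the middle factor preserves $\sigma_n$ on $B(0,3b)$. Hence \eqref{eq:two} applies to it on $B(0,3b/2)$, which contains $\beta(B(0,b))$.
\end{proof}

As in Section~\ref{se:approx}, it remains to reproduce one scalar component of $F$.

\begin{proposition}\label{pr:slides}
Let $F\in\Diff$ and let $K\subset\R^n$ be compact. There is a finite composition $\Psi$ of slides with $\Psi_n=F_n$ on $K$. If $n\geq4$, at most $1853$ slides are needed.
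\end{proposition}

\begin{proof}
The first assertion follows from a standard fragmentation argument (compare \cite{HT,teshima}). By Proposition~\ref{pr:tools}(a), $F$ agrees on $K$ with the end point of a compactly supported isotopy. Subdividing the isotopy writes this end point as a finite composition of compactly supported diffeomorphisms $g$ that are $\mathcal C^1$-close to the identity. For such a $g$, the map $\hat g(x)=(x_1,\dots,x_{n-1},g_n(x))$ is a slide preserving $x_1$, and $g\circ\hat g^{-1}$ is a slide preserving $x_n$. The bound for $n\geq4$ is proved in Appendix~\ref{se:slides}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:affine}]
Choose $b>0$ with $F(\Omega)\subset B(0,b)$, and apply Proposition~\ref{pr:slides} to $K=F^{-1}(B(0,4b))$. Then $\Psi\circ F^{-1}$ preserves $x_n$ on $B(0,4b)$. By Lemma~\ref{le:convert}, it agrees on $F(\Omega)$ with a composition $\Theta$ of translations and six sphere-preserving flows. So $F=\Theta^{-1}\circ\Psi$ on $\Omega$. We now apply Lemma~\ref{le:convert} to each slide in $\Psi$, on a ball containing the image of $\Omega$ under the preceding slides. For $n\geq4$ this uses at most $6\cdot1854=11124$ sphere-preserving flows in total. Merging adjacent translations, and taking $X^1=0$ to allow for an initial translation, gives $k\leq11125$.
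\end{proof}

\section{Conclusion and future directions}\label{se:conclusion}
The Presnov decomposition of vector fields has an exact counterpart for maps. After a shift of the input, one sphere-preserving flow and one gradient flow reproduce any element of $\Diff$ on a compact set. The number of switches in the approximation theorem of \cite{CMOSS} therefore need not depend on the target, the accuracy or the dimension.

Several questions remain. Proposition~\ref{pr:sharp} concerns exact representation, and we do not decide whether the shift can be dropped for approximation in the supremum norm. We also do not decide whether two gradient flows give exact representation when $2\leq n\leq4$, and our proof of Theorem~\ref{thm:affine} gives no bound on $k$ for $n=2,3$. Finally, the complexity of the target now resides in the two vector fields. Estimates for their derivatives would turn Theorem~\ref{thm:main} into bounds on the widths and step sizes of the discretised networks.

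\appendix
\section{Proof of the bound on the number of slides}\label{se:slides}
We prove Proposition~\ref{pr:slides} for $n\geq4$. Put $f=F_n$. We first straighten $f$ near sets of low dimension, and then compress larger sets towards such sets. Compression towards a skeleton, combined with general position, is borrowed from engulfing arguments \cite{stallings}. The covering by shifted grids is of the kind used for superposition theorems \cite{ostrand}.

We say that a compact set has \emph{dimension at most $k$} if it lies in a finite union of smooth submanifolds of dimension at most $k$. We repeatedly use that a smooth image of a manifold is a null set in any manifold of larger dimension. For a unit vector $e$ we write $\nabla^ef=\nabla f-(e^T\nabla f)e$. Applying the preceding fact to $\pm\nabla f/|\nabla f|$ gives:
\begin{equation}\label{eq:generic}
\text{if $M$ has dimension at most $n-2$, then $\nabla^ef$ has no zero on $M$ for some $e$.}
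\end{equation}

\begin{lemma}\label{le:thin}
Let $M$ be compact of dimension at most $k$, with $2k+2\leq n$. There is a composition $\Psi$ of three slides with $\Psi_n=f$ on a neighbourhood of $M$.
\end{lemma}

\begin{proof}
Choose $e$ by \eqref{eq:generic}, and let $W=e+\kappa\theta\nabla^ef$, where $\theta\in\mathcal C_c^\infty(\R^n)$ equals $1$ on $M$. For large $\kappa$ we have $W\cdot\nabla f>0$ on $M$. The field $W$ is complete and $e^TW=1$, so $\psi(z+te)=\Phi^t_W(z)$, $z\perp e$, defines a slide. The function $g=f\circ\psi$ satisfies $\partial_eg>0$ on $M'=\psi^{-1}(M)$. Since $2k<n-1$, the directions of the secants of $M'$ form a null set in $S^{n-1}$. So there is a unit vector $v$ near $e$ such that $\partial_vg>0$ on $M'$ and each line parallel to $v$ meets $M'$ at most once. We use coordinates $(z,t)$ for the point $z+tv$, $z\perp v$.

We claim that $g$ agrees near $M'$ with a smooth function $\tilde g$ for which every $\tilde g(z,\cdot)$ is an increasing diffeomorphism of $\R$. Both requirements survive a locally finite partition of unity in $z$. It therefore suffices to find $\tilde g$ on $N\times\R$, for a small neighbourhood $N$ of each $z_0$. If the line over $z_0$ misses $M'$, so do the nearby lines, and we take $\tilde g=t$. Suppose that it meets $M'$ at $t_0$. By compactness we can choose $\delta$ and $N$ so that $\partial_tg>0$ on $N\times[t_0-2\delta,t_0+2\delta]$, and so that $|t-t_0|<\delta$ on $M'\cap(N\times\R)$. We then take
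\[
\tilde g(z,t)=g(z,t_0)+\int_{t_0}^t\bigl(\eta(s)\,\partial_sg(z,s)+1-\eta(s)\bigr)\,\mathrm ds,
\]
where $\eta:\R\to[0,1]$ is smooth, equals $1$ for $|s-t_0|\leq\delta$ and is supported in $|s-t_0|<2\delta$. This proves the claim.

The map $\gamma(z,t)=(z,\tilde g(z,t))$ is a slide. Since $n\geq3$, so is a rotation $\varrho$ in a two-dimensional plane that takes $v$ to $e_n$. We set $\Psi=\varrho\circ\gamma\circ\psi^{-1}$.
\end{proof}

Call a set $O\subset\R^n$ \emph{$m$-flat} if $\Psi_n=\varphi\circ f$ on $O$, for some composition $\Psi$ of at most $m$ slides and some function $\varphi:\R\to\R$.

\begin{lemma}\label{le:conj}
If $H\in\Diff$ satisfies $f\circ H=f$ and is the identity outside an $m$-flat set $O$, then $H$ is a composition of at most $2m+1$ slides.
\end{lemma}

\begin{proof}
We have $H(O)=O$, so $\Psi_n\circ H=\Psi_n$ both on $O$ and outside $O$. Thus $\Psi\circ H\circ\Psi^{-1}$ is a slide.
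\end{proof}

From now on we also use $y=F(x)$ as global coordinates, so that $f=y_n$. Slides and linear functions still refer to the coordinates $x$. Distances and lengths refer to the maximum norm in $y$. Put $Q_s=\{\max_j|y_j|\leq b+s\}$, with $b$ so large that $K\subset Q_0$. Let
\[
d=\Bigl\lceil\frac{n-1}{5}\Bigr\rceil,\qquad d'=\Bigl\lfloor\frac{n-1-d}{5}\Bigr\rfloor .
\]
Then
\begin{equation}\label{eq:dims}
7d>n,\qquad2(d+d')+2\leq n,\qquad d+d'+1\leq n-2 .
\end{equation}
The first inequality holds because $7d\geq n-1+2d$. For the second, $d+d'$ equals $1,1,1,2,3,3$ for $n=4,\dots,9$, while $d+d'\leq(9n+7)/25\leq(n-2)/2$ for $n\geq10$. The third follows from the second, since $n\geq4$.

\begin{lemma}\label{le:cover}
Let $I\subset\{1,\dots,n-1\}$ have $d$ elements. There are ten smooth functions $\omega:\R^n\to[0,1]$, independent of the coordinates $y_i$ with $i\in I$, such that at every point at least one of them equals $1$, and each set $Q_1\cap\{\omega\neq0\}$ is $18$-flat.
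\end{lemma}

\begin{proof}
Let $J=\{1,\dots,n-1\}\setminus I$, so that $d'=\lfloor|J|/5\rfloor$. We use the scalar vector fields
\[
\xi_{\varepsilon,a}(s)=\sin\bigl(2\pi(s/\varepsilon-a)\bigr).
\]
Their orbits are monotone and have length less than $\varepsilon$. For each $\kappa>0$, the orbits starting in $\{\dist(s/\varepsilon,a+\Z)\geq\kappa\}$ converge uniformly to the lattice $\Lambda_{\varepsilon,a}=\varepsilon(a+\frac12+\Z)$.

\emph{Step 1: choice of $\varepsilon$.}
Let $E_x$ be the $d$-dimensional span at $x$ of the fields $\partial/\partial y_i$, $i\in I$. The tuples $(x,\ell_1,\dots,\ell_7)$ in which the linear functions $\ell_\mu$ all vanish on $E_x$ form a manifold of dimension $n+7(n-d)<7n$. So we can fix non-zero $\ell_1,\dots,\ell_7$ for which the open sets $\mathcal O_\mu=\{x:\ell_\mu|_{E_x}\neq0\}$ cover $\R^n$.

On $\mathcal O_\mu$ choose a smooth field $Z_\mu(x)\in E_x$ with $\ell_\mu(Z_\mu)=1$. Choose $\theta_\mu\in\mathcal C_c^\infty(\mathcal O_\mu,[0,1])$ and $\lambda\in(0,1)$ so that every ball of radius $\lambda$ centred in $Q_4$ lies in one of the sets $\{\theta_\mu=1\}$. Let $C$ bound the norms of the fields
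\[
Z_{\mu j}=\partial/\partial y_j-\ell_\mu(\partial/\partial y_j)\,Z_\mu,\qquad j\in J,
\]
on the support of $\theta_\mu$, for all $\mu$. Fix $\varepsilon\in(0,1)$ with $Cn\varepsilon<\lambda$.

\emph{Step 2: compression of the coordinates in $J$.}
Fix $a\in\{0,\frac15,\dots,\frac45\}$. Let $\Sigma_a(\kappa)$ be the closed set on which $\dist(y_j/\varepsilon,a+\Z)<\kappa$ for at most $d'$ indices $j\in J$. Let $\Gamma$ be the closed set on which $y_j\notin\Lambda_{\varepsilon,a}$ for at most $d'$ indices $j\in J$. Define
\[
X_\mu=\theta_\mu\sum_{j\in J}\xi_{\varepsilon,a}(y_j)Z_{\mu j},\qquad P^\tau=\Phi^\tau_{X_7}\circ\dots\circ\Phi^\tau_{X_1}.
\]
Since $\ell_\mu(X_\mu)=0$, the map $P^\tau$ is a composition of seven slides. It preserves $y_n$.

Along the path that a point follows under the seven flows, $\dot y_j=\vartheta(t)\,\xi_{\varepsilon,a}(y_j)$ for $j\in J$, with a common factor $\vartheta(t)\in[0,1]$. So each such $y_j$ has total variation less than $\varepsilon$, and the path has length at most $Cn\varepsilon<\lambda$, whatever $\tau$ is. A path starting in $Q_4$ therefore stays in one of the sets $\{\theta_\mu=1\}$, which gives $\int\vartheta\,\mathrm dt\geq\tau$. We conclude the following.
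\begin{enumerate}
\item[($*$)] Let $s\leq4$ and $\eta>0$. For all large $\tau$, the map $P^\tau$ takes $\Sigma_a(\frac1{20})\cap Q_s$ into $Q_{s+1}$, and at each image point all but at most $d'$ of the coordinates $y_j$, $j\in J$, are within $\eta$ of $\Lambda_{\varepsilon,a}$.
\end{enumerate}

\emph{Step 3: compression of $y_n$.}
The set $\Gamma\cap Q_3$ has dimension at most $d+d'+1\leq n-2$. Let $N_\eta$ be its closed $\eta$-neighbourhood. By \eqref{eq:generic} there are a unit vector $e$ and $\eta\in(0,\varepsilon/8]$ with $\nabla^ef\neq0$ on $N_{2\eta}$. Note that $N_{2\eta}\subset\Sigma_a(\frac1{20})\cap Q_4$. Cutting off $\nabla^ef/|\nabla^ef|^2$ gives a compactly supported smooth field $W$ with $e^TW=0$ everywhere and $W\cdot\nabla f=1$ on $N_{2\eta}$. Choose $\delta>0$ so that $\delta W$ has norm less than $\eta$ everywhere.

For $a'\in\{0,\frac12\}$ let $R^\tau$ be the time-$\tau$ flow of $\xi_{\delta,a'}(y_n)W$. It is a slide. While an orbit stays in $N_{2\eta}$, it satisfies $\dot y_n=\xi_{\delta,a'}(y_n)$, so its length there is less than $\eta$. Orbits starting in $N_\eta$ thus never leave $N_{2\eta}$. Hence $f\circ R^\tau=\varphi^\tau\circ f$ on $N_\eta$, where $\varphi^\tau$ is the flow of $\xi_{\delta,a'}$.

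\emph{Step 4: the flat sets.}
Let
\[
O_{a,a'}=Q_1\cap\Sigma_a(\tfrac1{20})\cap\{\dist(y_n/\delta,a'+\Z)\geq\tfrac18\}.
\]
By ($*$) there is $\tau_0$ with $P^{\tau_0}(O_{a,a'})\subset N_\eta$. By Step 3 and ($*$), for large $\tau$ the map $P^\tau\circ R^\tau\circ P^{\tau_0}$ takes $O_{a,a'}$ into any prescribed neighbourhood of
\[
M=\Gamma\cap Q_6\cap\{y_n\in\Lambda_{\delta,a'}\}.
\]
This compact set has dimension at most $d+d'$. By \eqref{eq:dims}, Lemma~\ref{le:thin} provides $\Psi$ with $\Psi_n=f$ near $M$. For large $\tau$, the last component of $\Psi\circ P^\tau\circ R^\tau\circ P^{\tau_0}$ equals $\varphi^\tau\circ f$ on $O_{a,a'}$. This map consists of $3+7+1+7=18$ slides, so $O_{a,a'}$ is $18$-flat.

\emph{Step 5: the functions $\omega$.}
The five sets $\{s:\dist(s,a+\Z)<\frac1{10}\}$ are disjoint. By the pigeonhole principle, the sets $\Sigma_a(\frac1{10})$ cover $\R^n$. Each lies in the interior of $\Sigma_a(\frac1{20})$. So there is a smooth $[0,1]$-valued function of $(y_j)_{j\in J}$ that is $1$ on $\Sigma_a(\frac1{10})$ and $0$ outside $\Sigma_a(\frac1{20})$. We multiply it by a smooth $[0,1]$-valued function of $y_n$ that is $1$ where $\dist(y_n/\delta,a'+\Z)\geq\frac14$ and $0$ where this distance is less than $\frac18$. Since $\delta$ does not depend on $a'$, at every point one of these two functions of $y_n$ equals $1$. The ten products, indexed by $(a,a')$, have the required properties.
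\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:slides} for $n\geq4$]
Cover $\{1,\dots,n-1\}$ by five sets $I$ of $d$ elements, which may overlap. Let $\theta:\R^n\to[0,1]$ be smooth, equal to $1$ on $Q_0$ and supported in $Q_1$. For each $I$, and each of the ten functions $\omega$ of Lemma~\ref{le:cover}, consider the time-$\tau$ flow of
\[
-\theta\,\omega\sum_{i\in I}y_i\,\frac{\partial}{\partial y_i}.
\]
It preserves $f$ and is the identity outside an $18$-flat set. By Lemma~\ref{le:conj}, it is a composition of at most $37$ slides, for every $\tau>0$. On $Q_0$ it multiplies the coordinates $y_i$, $i\in I$, by $e^{-\tau\omega}$ and fixes the others. In particular it maps $Q_0$ into itself, and it leaves all ten functions associated with $I$ unchanged.

The composition of the ten flows associated with $I$ therefore multiplies these coordinates by a factor in $(0,e^{-\tau}]$. Composing over the five sets $I$ gives a map $H$, made of at most $50\cdot37=1850$ slides, with $f\circ H=f$ and
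\[
H(Q_0)\subset\{|y_1|,\dots,|y_{n-1}|\leq be^{-\tau},\ |y_n|\leq b\}.
\]
Lemma~\ref{le:thin}, with $k=1$, gives a composition $\Psi'$ of three slides with $\Psi'_n=f$ near the arc $\{y_1=\dots=y_{n-1}=0,\ |y_n|\leq b\}$. For large $\tau$, the map $\Psi=\Psi'\circ H$ satisfies $\Psi_n=f\circ H=f$ on $Q_0\supset K$, and it consists of at most $1853$ slides.
\end{proof}

\end{document}
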